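# Sharp Approximation Thresholds for Fitting Lines and Planes with Label Costs

Claude

*Autonomous unpublished manuscript*

**Abstract** Label cost energies are a standard way to fit an unknown number of geometric models. The usual proof that they are hard to approximate encodes set cover in an arbitrary table of data costs, so it does not apply when those costs are geometric residuals. Assuming P ≠ NP, we determine the best polynomial-time guarantee in two geometric settings.

The first is line fitting in the plane with a fixed noise scale, an outlier label and no smoothness term. If the optimum improves on rejecting every point by a fixed factor $\rho>1$, the threshold is $1+\ln\rho$, the ratio of the greedy algorithm. Likewise, $1-1/e$ is the best ratio for maximizing the inliers of a given number of lines. The second setting is plane fitting for $n$ points in $\mathbb R^3$, with an inlier threshold and a Potts term on an arbitrary neighbourhood graph. Here the best ratio is $(1+o(1))\ln n$, attained by graph cuts, and neither regularizer alone is this hard. Both lower bounds come from deterministic reductions that reproduce a set system geometrically with arbitrarily small loss.

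**Keywords** Energy minimization · Multi-model fitting · Label costs · Hardness of approximation · Geometric covering

## 1 Two Geometric Fitting Energies

Multi-model fitting asks for a few geometric models that together explain a set $\mathcal P$ of $n$ data points. Following Delong, Osokin, Isack and Boykov [11], each point $p$ receives a label $f_p$, which is either a model or the outlier label. The labeling is scored by

$$E(f)=\underbrace{\sum_{p\in\mathcal P}D_p(f_p)}_{E_D(f)}+\underbrace{\lambda\sum_{pq\in\mathcal N}[f_p\ne f_q]}_{E_V(f)}+\underbrace{h\cdot\#\{\text{models used by }f\}}_{E_H(f)}.\tag{$\star$}$$

The outlier label has data cost $\phi>0$ at every point and no label cost. The models range over a continuum. We write $E^*$ for the minimum energy.

The guarantee for α-expansion in [11] has an additive term that sums over available labels, so it says nothing about a continuum. On the negative side, [11] invokes Feige's theorem on set cover [14], which needs arbitrary data costs. Lines and planes have only two or three parameters, and much better guarantees might be possible for them. We examine this possibility for two energies.

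**Line fitting.** The points lie in $\mathbb R^2$, every line is a model, and $\lambda=0$. For a fixed noise scale $\sigma>0$, the data cost is the *Gaussian cost* or the *threshold cost*:

$$D_p(l)=\frac{\operatorname{dist}(p,l)^2}{2\sigma^2}\qquad\text{or}\qquad D_p(l)=\begin{cases}0&\operatorname{dist}(p,l)\le\sigma\\ \infty&\text{otherwise.}\end{cases}\tag{1}$$

Costs are normalized so that a perfect fit is free. Rejecting all points costs $n\phi$. When energy is read as description length,

$$\rho=n\phi/E^*\ \ge 1$$

is the best compression ratio that the models offer.

**Plane fitting.** The points $p=(x,y,z)$ lie in $\mathbb R^3$. Every $\theta\in\mathbb R^3$ is a model, standing for the plane $z=\theta(x,y)=\theta_1x+\theta_2y+\theta_3$, as in slanted-surface stereo [4]. We use the threshold cost

$$D_p(\theta)=\begin{cases}0&|\theta(x,y)-z|\le1\\ \infty&\text{otherwise.}\end{cases}\tag{2}$$

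The graph $\mathcal N$ and the numbers $\lambda,h,\phi$ are part of the input.

**Results.** For line fitting, it is NP-hard to beat the ratio $1+\ln\rho$ by any constant, at every fixed $\rho>1$ (Theorem 3). The greedy algorithm achieves this ratio for arbitrary data costs, so the geometry of lines gives no advantage anywhere on the curve. The same reduction shows that repeatedly taking the line with the most new inliers, the idealized form of sequential RANSAC, has the best possible ratio for a given number of lines.

For plane fitting, it is NP-hard to achieve the ratio $(1-\varepsilon)\ln n$ (Theorem 5), while graph cuts achieve $\ln n+O(1)$. The lower bound needs both regularizers. Without label costs the ratio $2+\varepsilon$ is achievable, and without smooth costs so is $(1-c)\ln n+O(1)$ for a constant $c>0$.

**Related work.** Energies of the form $(\star)$ are minimized in practice by alternating proposals, expansion moves and re-estimation [11,18]. Magri and Fusiello [22] pose multi-model fitting directly as set cover and maximum coverage.

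The closest lower bounds concern covering points by lines. Kumar, Arya and Ramesh [21] showed that this problem is APX-hard, and proved logarithmic hardness for abstract sets that pairwise share at most one element. A recent preprint [28] rules out every constant factor for covering all points by lines. Theorem 3 implies a statement of that kind for the fitting energy as $\rho\to\infty$; its contribution is the exact constant at each $\rho$.

For maximum coverage by lines, Dumitrescu and Jiang [13] proved APX-hardness. See [3] for recent work on geometric maximum coverage. Cohen-Addad, Karthik and Lee [9] obtained the threshold $1-1/e$ for abstract set systems of large girth, without a realization by lines. We know of no earlier sharp threshold for either energy above.

The matching algorithms use established techniques. The greedy analysis is that of greedy augmentation in facility location [7]. Chekuri and Ene [8] gave an $O(\log n)$ approximation for a class containing $(\star)$ with a finite label set. To get leading constant one, we combine α-expansion [5] with the harmonic potential that Gupta, Lee and Li [17] used for set cover.

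Section 2 states the upper bounds. Sections 3 and 4 present the two reductions, which are the new material. Section 5 discusses their scope. Proofs are in the appendices.

## 2 Algorithms and Their Guarantees

We first assume a finite list of models and non-negative data costs. Section 2.3 returns to the continuum.

### 2.1 Greedy Selection of Models

Let $\lambda=0$. Given a set of open models, each point takes its cheapest open model or the outlier label.

```
GREEDY
1  start with no open model
2  while opening some model lowers E_D by more than h
3      open a model that lowers E_D the most
```

**Theorem 1** *If $\lambda=0$ and $h>0$, GREEDY returns $f$ with $E(f)\le(1+\ln\rho)E^*$.*

If the number of models is prescribed and the goal is to maximize inliers, greedy selection has ratio $1-1/e$ [26].

### 2.2 Expansion Moves with Harmonic Label Costs

Let $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$. Let $n_l$ be the number of points with label $l$. We apply expansion moves to the potential

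$$\Phi(f)=E_D(f)+E_V(f)+h\sum_{\text{models }l}H_{n_l}.$$

The new terms are concave functions of counts, so the best expansion move is still one graph cut [20].

```
HARMONICEXPANSION
1  f := the all-outlier labeling
2  while some expansion move lowers Φ by more than εE(f)/n
3      apply that move
```

**Theorem 2** *HARMONICEXPANSION runs in time polynomial in the input size and $1/\varepsilon$. For every labeling $g$, its output satisfies*

$$(1-\varepsilon)E(f)\le E_D(g)+2E_V(g)+H_nE_H(g).$$

With $\varepsilon=1/(2n)$, the ratio is $\ln n+O(1)$.

### 2.3 From the Continuum to a List

For plane fitting, the models that accept a given group of points form a polyhedron. If it is non-empty, it has a minimal face, which is the intersection of at most three of the $2n$ bounding planes. One point from each such intersection gives $O(n^3)$ models and preserves $E^*$.

For lines with the threshold cost, a thinnest strip around a non-collinear group has two points on one side and a third on the other. The midlines of these strips, with lines through single points and pairs, again give an exact list of size $O(n^3)$.

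For the Gaussian cost, suppose that the coordinates and $h^{\pm1},\phi^{\pm1}$ are polynomially bounded in $n$. A parameter grid of polynomial size then approximates every relevant data cost within $\varepsilon\min(h,\phi)/n$. Since $E^*\ge\min(h,\phi)$, Theorem 1 loses only a factor $1+\varepsilon$. Our hard instances satisfy these bounds.

Without smooth costs, low dimension does improve the leading constant.

**Proposition 1** *There is a constant $c>0$ such that plane fitting with $\lambda=0$ has a polynomial-time algorithm of ratio $(1-c)\ln n+O(1)$.*

## 3 The Threshold for Line Fitting

**Theorem 3** *Fix rationals $\sigma,\phi,\varepsilon>0$ and $\rho>1$, and either cost in (1). Both problems below are NP-hard for $n$ distinct points with polynomially bounded integer coordinates.*

*(a) Given a label cost $h$, distinguish*

$$E^*\le\frac{n\phi}{\rho}\qquad\text{from}\qquad E^*\ge(1+\ln\rho-\varepsilon)\frac{n\phi}{\rho}.$$

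*(b) Given an integer $L$, distinguish the case where $L$ lines pass through all the points from the case where any $L$ lines have at most $(1-1/e+\varepsilon)n$ points within distance $\sigma$.*

### 3.1 Simulating a Set System by Lines

A *set system* has a universe $X$ and a family $\mathcal V$ of $m$ subsets. Call it *$K$-partite* if $\mathcal V$ is divided into classes $\mathcal V_1,\dots,\mathcal V_K$, each element lies in exactly one set of each class, and these $K$ sets determine the element. We then write elements as tuples $e=(e_1,\dots,e_K)$ with $e_j\in\mathcal V_j$.

For $S\subseteq\mathcal V$, let $\operatorname{unc}(S)$ be the fraction of $X$ left uncovered. For a set $T$ of lines, let $\operatorname{unc}(T)$ be the fraction of $\mathcal P$ lying on none of them.

**Theorem 4** *Fix $K\ge3$ and $\varepsilon>0$. From a $K$-partite set system one can compute in polynomial time a set $\mathcal P\subset\mathbb Z^2$, with coordinates polynomial in $|\mathcal P|$, and a positive integer $M\le|\mathcal P|/m$ such that:*

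*(a) for every $S\subseteq\mathcal V$ there is a set $T$ of at most $M|S|$ lines with $\operatorname{unc}(T)\le\operatorname{unc}(S)$;*

*(b) for every finite set $T$ of lines there is a random $S\subseteq\mathcal V$ with*

$$\mathbb E|S|\le |T|/M+\varepsilon m,\qquad \mathbb E\operatorname{unc}(S)\le\operatorname{unc}(T)+\varepsilon.$$

A label cost energy is linear in the number of models and the number of outliers. The expectations in (b) are therefore enough to preserve its minimum, up to the stated errors.

### 3.2 The Construction

Identify each class $\mathcal V_j$ with a subset of $G=\mathbb F_2^b$, where $m\le|G|\le2m$. Let $\mathbb F$ be a field of characteristic two whose size is a sufficiently large polynomial in $m$. Fix an $\mathbb F_2$-linear surjection $\Lambda:\mathbb F\to G$. Put $\Omega=\mathbb F\times G$ and define $g:\Omega^{K-1}\to G$ by

$$g\big((a_1,b_1),\dots,(a_{K-1},b_{K-1})\big)=\Lambda(a_1\cdots a_{K-1})+b_1+\dots+b_{K-1}.\tag{3}$$

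This function takes each value equally often.

An *array* is a $K\times K$ matrix with empty diagonal and all other entries in $\Omega$. Its *type* is the tuple obtained by applying $g$ to each column. We keep the arrays whose type is an element of $X$. Every element is the type of equally many arrays.

A *$j$-fibre* consists of all arrays with given entries outside row $j$. Column $j$ has no entry in row $j$, so its $g$-value is constant on the fibre. If that value is $v\in\mathcal V_j$, the fibre *belongs to* $v$. Every set owns

$$M=|\Omega|^{(K-1)^2}/|G|$$

fibres. Finally, map an array $A$ with rows $A_1,\dots,A_K$ to the point

$$\sum_{i=1}^K y_{i,A_i}\cdot(1,i),\tag{4}$$

using one integer $y_{i,a}$ for each possible content $a$ of row $i$. The images of the kept arrays form $\mathcal P$. Every fibre lands on a line, and we choose the integers so that no other triple is collinear.

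The difficulty is that $T$ may contain only some fibres of each set, coordinated so as to overlap unusually little. The function (3) prevents this from helping. A choice of $i$-fibres cannot depend on row $i$, so it is blind to one entry in every other column. Functions that each miss one argument of $g$ have almost no joint correlation with its value, by the multiparty communication bound of Babai, Nisan and Szegedy [2].

Appendix C turns this observation into part (b). The argument is a form of the dense model method [10,16], based on weak regularity [15]. It is short here because each class has its own column. Realizing a product structure by lines through a generic projection follows Alon [1].

## 4 The Threshold for Plane Fitting with Smooth Costs

Call $\mathcal N$ a *proximity graph* if it joins exactly those points whose $(x,y)$ positions are within a given distance.

**Theorem 5** *For every $\varepsilon>0$, it is NP-hard to approximate the plane fitting energy $(\star)$ with cost (2):*

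*(a) within $(1-\varepsilon)\ln n$, even if $\mathcal N$ is a disjoint union of paths;*

*(b) within $(\frac12-\varepsilon)\ln n$, if $\mathcal N$ is required to be a proximity graph.*

Part (a) matches Theorem 2, including the leading constant.

### 4.1 Simulating a Set System by Polygons

A strong Potts term forces a connected group of points to share one model. The models acceptable to the group form a convex set in parameter space. Minimizing label cost then means *piercing* these convex sets, that is, finding the fewest points such that every set contains one.

**Theorem 6** *Let a set system have $m$ sets, $n_0$ elements and minimum cover size $\tau<\infty$. Let $1/\varepsilon$ be a positive integer. One can construct, in time polynomial in $n_0,m,1/\varepsilon$, an integer $N$ and a family of $n_0\cdot O((m/\varepsilon)^{11})$ convex polygons in $\mathbb R^3$ whose piercing number lies between $(1-\varepsilon)N\tau$ and $(1+\varepsilon)N\tau$. Each polygon has at most $m$ vertices and may be degenerate.*

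No restriction is placed on the set system. The blow-up depends only on $m$ and $\varepsilon$, which is what preserves the constant in front of $\ln n$.

Number the sets $1,\dots,m$. Put $d=C_0(m/\varepsilon)^5$ for a large absolute integer $C_0$, and $N=md/\varepsilon$. An *index* is a pair of integers $(s,t)$ with

$$1\le s\le d,\qquad Nd<t\le Nd+N.$$

Each index defines a parabola

$$\gamma_{s,t}(a)=\big(t+sa,\ a(t+sa),\ a^2\big),\qquad a\in\mathbb R,\tag{5}$$

which lies in the plane

$$t^2-\theta_1t+\theta_2s-\theta_3s^2=0.\tag{6}$$

For every element $e$ and every index, take the polygon

$$Q(e,s,t)=\operatorname{conv}\{\gamma_{s,t}(a):\text{set }a\text{ contains }e\}.\tag{7}$$

Thus each parabola carries a copy of the whole set system. A point *on* the parabola pierces a polygon only if it is a vertex, so it acts as one set or as none. A point *inside* the parabola may pierce many more polygons. However, a point can be off the parabola and in its plane for only $O(N^{2/3})$ indices, whereas a typical vertex is shared by $d$ parabolas. Interior points therefore affect too few copies to matter.

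### 4.2 From Polygons to Data Points

Write $\theta'=(\theta_1,\theta_2)$. Equation (6) says that $\theta(c)=z_0$, where

$$c=(t/s^2,\,-1/s),\qquad z_0=t^2/s^2.$$

Within this plane, a polygon $Q$ is described by at most $m+4$ inequalities $u\cdot\theta'\le b_u$, with $\|u\|_\infty=1$ and $b_u=\max_{\theta\in Q}u\cdot\theta'$. For a small $\kappa>0$, the *patch* of $Q$ has two data points for each inequality:

$$(c+\kappa u,\ z_0+\kappa b_u-1),\qquad(c-\kappa u,\ z_0-\kappa b_u+1).\tag{8}$$

Every model in $Q$ accepts the whole patch, and every model accepting the patch is very close to $Q$. We choose $\mathcal N$ so that the patches are its connected components.

### 4.3 Homographies

In homography fitting, the data are matches $p\mapsto p'$ between two images. Give a match data cost $0$ under the homography $H$ if $\|H(p)-p'\|_\infty\le1$, and $\infty$ otherwise. Measure proximity in the first image.

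**Corollary 1** *Both lower bounds of Theorem 5 hold for homography fitting with this data cost.*

## 5 Discussion

**Consequences for fitting algorithms.** The lower bounds allow an algorithm to output any models whatsoever. Better proposals, re-estimation, merging and stronger relaxations therefore cannot improve these guarantees in polynomial time unless P = NP. The statements concern the worst case. The constructed data sets are large and do not resemble typical scenes.

**Piercing.** Theorem 6 and Lemma 2 below show that piercing $n$ convex polygons in $\mathbb R^3$ is NP-hard to approximate within $(1-\varepsilon)\ln n$. The dimension does not depend on $\varepsilon$.

**What is not settled.** Theorem 3 treats fixed $\rho$ and does not give the threshold for line fitting as a function of $n$. Theorem 5 relies on the inlier threshold. With squared residuals, a group of points defines a quadric sublevel set, which cannot encode an arbitrary polygon. For proximity graphs, the leading constant is only located between $\frac12$ and $1$.

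## A - Upper Bounds

**Proof of Theorem 1.** Let $f^*$ be optimal, with $k$ models, and put $B=kh$. GREEDY never exceeds $n\phi$, which settles the case $k=0$. Assume $k\ge1$ and define the concave function

$$\Psi(r)=\begin{cases}r&r\le B\\ B+B\ln(r/B)&r>B.\end{cases}$$

Let $r=E_D(f)-E_D(f^*)$ for the current labeling $f$. The gains from opening the models of $f^*$ separately sum to at least $r$. Hence a greedy step lowers $r$ by at least $\max(h,r/k)$. By concavity it lowers $\Psi(r)$ by at least $\Psi'(r)\max(h,r/k)=h$. So $E_H(f)+\Psi(r)$ never increases.

Initially $r=n\phi-E^*+B\ge B$. At termination $r/k\le h$, so $\Psi(r)=r$. Therefore

$$E(f)\le E^*+B\ln\Big(1+\frac{n\phi-E^*}{B}\Big).$$

The last term is non-decreasing in $B$. Since $B\le E^*$, it is at most $E^*\ln\rho$. ∎

**Proof of Theorem 2.** Since $E\le\Phi\le H_nE$, every accepted move multiplies $\Phi$ by at most $1-\varepsilon/(nH_n)$. A non-zero energy is at least the smallest positive input cost, so the number of moves is polynomial.

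Let $f$ be the output. Write $h_l=h$ for models and $h_l=0$ for the outlier label. For each label $\alpha$ used by $g$, consider the move that switches $P_\alpha=\{p:g_p=\alpha\}$ to $\alpha$. We sum the changes in $\Phi$ over these at most $n$ moves.

The data terms contribute $E_D(g)-E_D(f)$. An edge inside some $P_\alpha$ is affected once, and its cost drops to zero. An edge cut by $g$ is affected twice, and each time its new cost is at most $\lambda$. So the smooth terms contribute at most $2E_V(g)-E_V(f)$.

A label $l\ne\alpha$ that loses $j$ points saves at least $h_lj/n_l$. Suppose $b$ points of $P_\alpha$ already have label $\alpha$ and $a$ points do not. Then $b\le n_\alpha$, and

$$H_{n_\alpha+a}-H_{n_\alpha}\le H_{a+b}-H_b\le H_n-b/n_\alpha,$$

where $b/n_\alpha$ means $0$ if $b=0$. Hence the label terms contribute at most

$$H_nE_H(g)-\sum_p h_{f_p}/n_{f_p}=H_nE_H(g)-E_H(f).$$

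By the stopping rule, the total is at least $-\varepsilon E(f)$. Rearranging proves the bound. ∎

**Proof of Proposition 1.** Use the list of Section 2.3. The case $h=0$ is trivial, so scale to $h=1$. Any point can be given its own plane, so we may assume $\phi\le1$. If $E^*<1$, the all-outlier labeling is optimal and GREEDY returns it. Otherwise GREEDY has ratio at most $1+\ln(n/E^*)$.

For a second solution, solve the linear program

$$\min\ \sum_l y_l+\phi\sum_p o_p\qquad\text{subject to}\qquad o_p+\sum_{l:\,D_p(l)=0}y_l\ge1,\quad y,o\ge0.$$

Its value is at most $E^*$. Reject the points with $o_p\ge\frac12$, at cost at most $2E^*$. Each remaining point defines a slab in $\mathbb R^3$ holding at least a $1/(2E^*)$ fraction of the total $y$-weight. Slabs have bounded VC-dimension, so a net of $O(E^*(1+\ln E^*))$ models meeting all these slabs can be found in polynomial time [6].

This solution has ratio at most $C(1+\ln E^*)$ for an absolute constant $C$. The better of the two has ratio at most $\frac{C}{C+1}(\ln n+2)$. ∎

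## B - Hard Set Systems

We need two forms of Feige's reduction [14]; see also [23]. We derive them here because the side conditions matter.

A *projection game* is a bipartite graph on $U\cup W$ with a map $\pi:\Sigma\to\Sigma'$ on each edge. Its *value* is the largest fraction of edges $uw$ satisfying $\pi(\sigma_u)=\sigma'_w$, over all assignments $\sigma_u\in\Sigma$ and $\sigma'_w\in\Sigma'$. All games below are biregular. We use three published facts.

- **(F1)** For every constant $\gamma>0$, it is NP-hard to distinguish value $1$ from value at most $\gamma$, with degrees and alphabet sizes bounded in terms of $\gamma$ [14,27].
- **(F2)** For games whose numbers of edges and alphabet sizes are at most $q$, it is NP-hard to distinguish value $1$ from value at most $(\log q)^{-3}$. This is [12, Corollary 1.4], obtained by parallel repetition of the biregular games of [24].
- **(F3)** For fixed $r\ge2$ and given $\ell\le q$, one can construct in time $\operatorname{poly}(q,2^\ell)$ a family of at most $(\frac r{r-1})^\ell\ell^{O(\log\ell)}\log q$ maps $[q]\to[r]$ with the following property. Whenever at most $\ell$ arguments are each given one forbidden value, some map avoids all the forbidden values. These are the anti-universal sets of [25].

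Given a game, an integer $r$ and a family $\mathcal F$ of maps $\Sigma'\to[r]$, form a set system as follows. An element consists of a vertex $w\in W$, a sequence of $r$ edges $u_1w,\dots,u_rw$ with maps $\pi_1,\dots,\pi_r$, and a map $\xi\in\mathcal F$. Edges may repeat. There is one set for each $(u,\sigma)\in U\times\Sigma$. It contains the element if, for some $i$, we have $u_i=u$ and $\xi(\pi_i(\sigma))=i$.

Put $k=|U|$. If the game has value $1$, the $k$ sets $(u,\sigma_u)$ cover every element: take $i=\xi(\sigma'_w)$.

Now let the value be at most $\gamma$. Fix a family $S$ of sets and put $L_u=\{\sigma:(u,\sigma)\in S\}$. Choose $w$ uniformly and then $r$ of its edges independently. The variable $Z=\sum_i|L_{u_i}|$ has mean $r|S|/k$. Say there is a *collision* if two of the sets $\pi_i(L_{u_i})$ intersect. For every $\ell\ge1$,

$$\Pr[Z\le\ell\text{ and there is a collision}]\le r^2\ell^2\gamma.\tag{9}$$

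To see this, label each $u$ by a random member of $L_u$. Label each $w$ by choosing a random incident edge and projecting a fresh random member of the list at its other end. Use arbitrary labels for empty lists. The expected fraction of satisfied edges is at least $\ell^{-2}$ times the probability that two given positions collide with both lists of size at most $\ell$. A union bound over pairs of positions gives (9).

**Lemma 1** *For every $\varepsilon>0$ there are constants $K\ge3$ and $C$ such that the following is NP-hard. Given $k$ and a $K$-partite system with $k\le m\le Ck$, distinguish the case where $k$ sets cover $X$ from the case where every $S$ satisfies $\operatorname{unc}(S)\ge e^{-|S|/k}-\varepsilon$.*

**Proof.** Use (F1), and let $\mathcal F$ consist of all maps. Every set meets a bounded number of others, so greedy colouring gives boundedly many classes of pairwise disjoint sets. Add two empty classes. Whenever an element lies in no set of a class, add it to that class as a singleton. The result is $K$-partite, with $m=O(k)$ and $|X|\ge rk$.

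Suppose the game has value at most $\gamma$, and let $|S|=\beta k$. The added singletons in $S$ cover at most a $\beta/r$ fraction of $X$. Define the lists from the other members of $S$. If there is no collision, a random $\xi$ leaves the element uncovered by them with probability at least $(1-1/r)^Z$. Jensen's inequality, Markov's inequality and (9) give

$$\operatorname{unc}(S)\ge(1-1/r)^{r\beta}-\frac{r\beta}{\ell}-r^2\ell^2\gamma-\frac\beta r.$$

Choose $r$ large, then $\ell$ large, then $\gamma$ small, so that this is at least $e^{-\beta}-\varepsilon$ for all $\beta\le\ln(1/\varepsilon)$. For larger $\beta$ the claim is trivial. ∎

**Lemma 2** *For every $\varepsilon\in(0,1)$ the following is NP-hard. Given a set system and numbers $k,\beta$ with $\ln n_0\le(1+\varepsilon)\beta$ and $\ln m\le\varepsilon\beta$, distinguish $\tau\le k$ from $\tau>(1-\varepsilon)\beta k$.*

**Proof.** Use (F2), with $q$ sufficiently large. Set

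$$r=\lceil2/\varepsilon\rceil+1,\qquad\beta=\lceil4r\ln q/\varepsilon\rceil,\qquad\ell=r\beta,$$

and take $\mathcal F$ from (F3). Since $\ell=O(\log q)$, the construction takes polynomial time. We have $m\le q^2$, and

$$\ln n_0\le r\ln q+\frac{r}{r-1}\beta+o(\beta)\le(1+\varepsilon)\beta.$$

Suppose the game has value at most $(\log q)^{-3}$ and $|S|\le(1-\varepsilon)\beta k$. Markov's inequality gives $\Pr[Z\le\ell]\ge\varepsilon$, while the bound in (9) tends to zero. So some sequence of edges has $Z\le\ell$ and no collision. Forbid the value $i$ on $\pi_i(L_{u_i})$. A map in $\mathcal F$ that avoids these values gives an uncovered element. ∎

## C - Lower Bounds for Lines

A *cylinder intersection* in $\Omega^{K-1}$ is a set $C_1\cap\dots\cap C_{K-1}$ where membership in $C_i$ does not depend on coordinate $i$. A *test* is a product of $K-1$ functions with values in $[0,1]$, the $i$-th of which does not depend on coordinate $i$. Thresholding the factors independently shows that every test is an average of indicators of cylinder intersections.

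Let $\mu$ be the uniform distribution on $\Omega^{K-1}$. Let $\mu_v$ be $\mu$ conditioned on $g=v$.

**Lemma 3** *Fix $K\ge3$ and $\delta>0$, and let $|\mathbb F|$ exceed a suitable polynomial in $|G|$. For every $v\in G$ and $F:\Omega^{K-1}\to[0,1]$ there is $\tilde F:\Omega^{K-1}\to[0,1]$ such that every test $\psi$ satisfies*

$$\big|\mathbb E_{\mu_v}[F\psi]-\mathbb E_\mu[\tilde F\psi]\big|\le\delta.$$

**Proof.** It suffices to treat $\psi=1_C$ for a cylinder intersection $C$. Let $\chi$ be a non-trivial character of $G$. Applying Cauchy–Schwarz once in each coordinate, as in [2], gives

$$\big|\mathbb E_\mu[\chi(g)1_C]\big|^{2^{K-1}}\le\mathbb E\prod_{\omega\in\{0,1\}^{K-1}}\chi\big(g(x_1^{\omega_1},\dots,x_{K-1}^{\omega_{K-1}})\big),$$

where the $x_i^0,x_i^1$ are independent and uniform in $\Omega$. Each additive component $b_i^0,b_i^1$ occurs an even number of times and cancels. The right side therefore equals

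$$\mathbb E\,\chi\Big(\Lambda\Big(\prod_i(a_i^0+a_i^1)\Big)\Big).$$

The character $\chi\circ\Lambda$ is non-trivial, so averaging over the last factor gives zero unless an earlier factor vanishes. The expression is thus at most $K/|\mathbb F|$. Expanding the indicator of $g=v$ in characters yields

$$|\mu_v(C)-\mu(C)|\le\eta:=|G|\,(K/|\mathbb F|)^{1/2^{K-1}}.\tag{10}$$

We now build a partition of $\Omega^{K-1}$, starting from the trivial one. Let $\tilde F$ be the $\mu_v$-average of $F$ on each cell, and zero on cells of $\mu_v$-measure zero. While some cylinder intersection $C$ has $|\mathbb E_{\mu_v}[(F-\tilde F)1_C]|>\delta/2$, refine the partition by $C$. Each refinement raises $\mathbb E_{\mu_v}[\tilde F^2]$ by more than $\delta^2/4$. So the process stops after $t\le4/\delta^2$ steps.

There are at most $2^t$ cells. By inclusion–exclusion, the indicator of a cell intersected with any $C$ is a signed sum of at most $2^t$ indicators of cylinder intersections. Hence (10) gives

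$$\big|\mathbb E_{\mu_v}[\tilde F1_C]-\mathbb E_\mu[\tilde F1_C]\big|\le4^t\eta.$$

This is at most $\delta/2$ once $|\mathbb F|$ exceeds a constant times $|G|^{2^{K-1}}$. The stopping condition supplies the other $\delta/2$. ∎

**Lemma 4** *Integers $y_{i,a}$, polynomially bounded in the number of arrays, can be found in polynomial time such that the map (4) is injective and three distinct arrays have collinear images only if they share a fibre.*

**Proof.** Treat the $y_{i,a}$ as indeterminates. For distinct arrays $A,A',A''$, put

$$\alpha_i=y_{i,A'_i}-y_{i,A_i},\qquad\beta_i=y_{i,A''_i}-y_{i,A_i}.$$

The first coordinates of the images of $A$ and $A'$ differ by the non-zero polynomial $\sum_i\alpha_i$. The collinearity determinant of the three images is

$$\sum_{i<j}(j-i)(\alpha_i\beta_j-\alpha_j\beta_i).$$

Different pairs $i<j$ contribute different monomials. If the determinant is identically zero, then $\alpha_i\beta_j=\alpha_j\beta_i$ for all $i,j$. Since $\alpha\ne0$, it follows that $\beta=c\alpha$ for a rational function $c$.

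Suppose two of the $\alpha_i$ are non-zero. Then $c$ can be written in two disjoint sets of variables, so it is constant. The form of $\alpha_i$ and $\beta_i$ forces $c\in\{0,1\}$, contradicting distinctness. So only one $\alpha_i$ is non-zero, and the three arrays share an $i$-fibre.

We thus need to keep a list of $J$ non-zero polynomials from vanishing, where $J$ is at most cubic in the number of arrays and each has degree at most two. Assign the variables one at a time. At each step, at most two values make any given polynomial identically zero, so some value in $\{0,\dots,2J\}$ is safe. ∎

Two distinct arrays share at most one fibre. Consequently, a line that contains at least three points of $\mathcal P$ meets $\mathcal P$ within a single fibre.

**Proof of Theorem 4.** Assume $\varepsilon<1$ and put $\delta=\varepsilon/(K+1)$. The number of points is

$$n=|X|\,|\Omega|^{K(K-1)}/|G|^K.$$

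Take $|\mathbb F|$ polynomial in $m$ and large enough for Lemma 3 and for $2Mm\le\delta n$. There are at most $n^2$ arrays, so Lemma 4 gives coordinates polynomial in $n$.

For (a), take the lines of all fibres belonging to members of $S$.

For (b), the case $|T|\ge Mm$ is settled by $S=\mathcal V$. Otherwise discard the lines of $T$ that contain at most two points. This uncovers at most $\delta n$ points. Each remaining line corresponds to a fibre, which we call *chosen*. Let $t_v$ be the number of chosen fibres belonging to $v$, so that $\sum_vt_v\le|T|$.

Define $F_j(A)=0$ if the $j$-fibre of $A$ is chosen, and $F_j(A)=1$ otherwise. This function does not depend on row $j$. For $v\in\mathcal V_j$, fix the entries outside row $j$ and column $j$, and apply Lemma 3 to $F_j$ as a function of column $j$. Doing this for every such fixing defines a function $\tilde F_v$ on all arrays. It takes values in $[0,1]$ and does not depend on row $j$.

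A uniform array of type $e$ has independent columns with distributions $\mu_{e_1},\dots,\mu_{e_K}$. We claim that

$$\Big|\ \mathbb E_{A\text{ of type }e}\prod_jF_j(A)-\mathbb E_{A\text{ uniform}}\prod_j\tilde F_{e_j}(A)\ \Big|\le K\delta.\tag{11}$$

For $j=1,\dots,K$ in turn, replace the factor $F_j$ by $\tilde F_{e_j}$ and the distribution of column $j$ by $\mu$. At step $j$, condition on all other columns. Each factor $i\ne j$, whether already replaced or not, ignores row $i$ and hence ignores entry $(i,j)$. The product of these factors is therefore a test on column $j$. By Lemma 3 the step changes the expectation by at most $\delta$. This proves (11).

Now draw a uniform array $A$. Given $A$, put each $v\in\mathcal V$ in $S$ independently with probability $1-\tilde F_v(A)$. Lemma 3 with the constant test gives

$$\Pr[v\in S]\le t_v/M+\delta,$$

and so $\mathbb E|S|\le|T|/M+\delta m$.

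The second expectation in (11) is the probability that $S$ misses $e$. The first is the fraction of arrays of type $e$ in no chosen fibre. Averaging over $e$ and accounting for the discarded lines gives $\mathbb E\operatorname{unc}(S)\le\operatorname{unc}(T)+(K+1)\delta$. ∎

**Proof of Theorem 3.** Let $\eta=\varepsilon/(3\rho)$. Take a system from Lemma 1 with error $\eta$, and apply Theorem 4 with error $\eta/C$. Put

$$L=Mk,\qquad h=\frac{n\phi}{\rho L}.$$

In the first case of Lemma 1, $L$ lines cover $\mathcal P$, so $E^*\le n\phi/\rho$. In the second case, Jensen's inequality shows that every set $T$ of lines satisfies

$$\operatorname{unc}(T)\ \ge\ \mathbb E\,e^{-|S|/k}-2\eta\ \ge\ e^{-|T|/L}-3\eta.\tag{12}$$

It remains to account for noise. Let $R=\sigma\max(1,\sqrt{2\phi})$, and let $\Delta$ bound the diameter of $\mathcal P$. A non-degenerate triangle in $\mathcal P$ has area at least $\frac12$, and hence width at least $1/\Delta$. Scale $\mathcal P$ by a polynomially bounded integer larger than $2R\Delta$. The points within distance $R$ of any line are now collinear.

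Replace each model of a solution by a line through the points within distance $R$ of it, obtaining a set $T$. Every point missed by $T$ is farther than $R$ from all the models, so it costs at least $\phi$ under either cost in (1). Part (b) follows from (12) with $|T|\le L$. For (a), write $\beta=|T|/L$. Then

$$\frac{E(f)}{n\phi}\ \ge\ \frac\beta\rho+e^{-\beta}-3\eta\ \ge\ \frac{1+\ln\rho-\varepsilon}{\rho},$$

since the middle expression is minimized at $\beta=\ln\rho$. ∎

## D - Lower Bounds for Planes

The curve (5) equals $(t,0,0)+a(s,t,0)+a^2(0,s,1)$, so it is a non-degenerate parabola. Substitution verifies (6). Say that a point $\theta$ *spoils* the index $(s,t)$ if it lies in the plane (6) but not on the parabola.

**Lemma 5** *Every $\theta\in\mathbb R^3$ spoils at most $C_1N^{2/3}$ indices, for an absolute constant $C_1$.*

**Proof.** For fixed $\theta$, equation (6) defines a conic in the $(s,t)$-plane that contains all spoiled indices. We first show that no three of them are collinear.

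If three were collinear, the left side of (6) would vanish on their whole line. It is monic in $t$, so the line is not of the form $s=\text{const}$. Write it as $t=y-as$ with real $a,y$.

We have $y\ne0$. Indeed, two indices on a line through the origin with $s<s'$ would satisfy $t'/t=s'/s>1+1/d$, whereas the range of $t$ gives $t'/t<1+1/d$.

Substitute $t=y-as$ in (6) and compare coefficients of $s$:

$$y^2=\theta_1y,\qquad\theta_2=2ay-a\theta_1,\qquad\theta_3=a^2.$$

Thus $\theta=(y,ay,a^2)=\gamma_{s,t}(a)$ for all three indices, and none of them is spoiled. This is a contradiction.

If the conic is degenerate, its real points lie on at most two lines, so at most four indices are spoiled. Otherwise it consists of at most two strictly convex curves. The indices lie in an $N\times N$ square. By Jarník's theorem [19], lattice points in strictly convex position in such a square number $O(N^{2/3})$. ∎

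**Proof of Theorem 6.** There are $dN=O((m/\varepsilon)^{11})$ indices, which gives the stated number of polygons.

Given a cover $S$, take all points $(y,ay,a^2)$ with $a\in S$ and $y$ an integer in $(Nd,\ Nd+N+md]$. There are $(1+\varepsilon)N|S|$ of them, and they include a vertex of every polygon.

Conversely, let $T$ pierce all polygons. Since $\tau\le m$, we may assume $|T|\le mN$. By Lemma 5, the number of indices spoiled by points of $T$ is at most

$$C_1mN^{5/3}\le\varepsilon dN,$$

provided that $C_0\ge C_1^3$.

Consider an unspoiled index. Every point of $T$ in $Q(e,s,t)$ lies on the parabola, and by strict convexity it is one of the vertices in (7). Hence $\{a\in[m]:\gamma_{s,t}(a)\in T\}$ is a cover and has at least $\tau$ members.

Any point equals $\gamma_{s,t}(a)$ for at most $d$ triples $(s,t,a)$ with $a\in[m]$. Its third coordinate determines $a$, and then $s$ determines $t$. Counting triples gives $d|T|\ge(1-\varepsilon)dN\tau$. ∎

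**Proof of Theorem 5.** Let $1/\eta$ be a large integer. Take a system from Lemma 2 and apply Theorem 6, both with error $\eta$. We may assume that every element lies in some set, since otherwise the instance is decided immediately.

*A safe tolerance.* Describe all polygons by linear inequalities with integer coefficients of absolute value at most $\Gamma$. Put $\delta=1/(100\Gamma^4)$. We claim that if one point is within $\ell_\infty$-distance $\delta$ of every polygon in a subfamily, then the subfamily has a common point.

Suppose not. By Helly's theorem, its inequalities contain a minimal infeasible system of size at most four. By Farkas' lemma and Cramer's rule, some combination of them with non-negative integer multipliers at most $6\Gamma^3$ reads $0\le-j$ for an integer $j\ge1$. The given point violates each inequality by at most $3\Gamma\delta$. This gives $1\le72\Gamma^4\delta$, a contradiction.

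*The patches.* Let $B$ bound $\|\theta\|_1$ on all polygons, and use (8) with any $0<\kappa\le\delta/(2B)$. For a model $\theta$, put

$$\zeta=\theta(c)-z_0,\qquad\xi_u=\kappa(b_u-u\cdot\theta').$$

The two points in (8) are inliers exactly when

$$-2\le\zeta-\xi_u\le0\qquad\text{and}\qquad0\le\zeta+\xi_u\le2.\tag{13}$$

If $\theta\in Q$, then $\zeta=0$ and $0\le\xi_u\le2\kappa B\le\delta$, so (13) holds.

Conversely, suppose (13) holds for all $u$. Then $|\zeta|\le\xi_u$, so every $\xi_u$ is non-negative and $\theta-(0,0,\zeta)\in Q$. It follows that $|\zeta|\le2\kappa B\le\delta$. By the tolerance claim, a family of patches has a common model if and only if their polygons have a common point.

This equivalence survives the addition of *filler points* $(c+x,z_0)$ with $\|x\|_\infty=\kappa$. Under any $\theta\in Q$, their residuals are at most $\kappa B\le1$.

*The energy.* Set $h=1$ and $\lambda=\phi=2mN+1$, and let the patches be the components of $\mathcal N$. The piercing number is at most $2mN$, so an optimal labeling cuts no edge and rejects no point. Thus $E^*$ equals the piercing number. By Lemma 2 and Theorem 6, it is NP-hard to approximate $E^*$ within

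$$\frac{(1-\eta)^2}{1+\eta}\,\beta.\tag{14}$$

*Part (a).* Join the points of each patch by a path. Then $n\le n_0(m/\eta)^{O(1)}$ with an absolute exponent. On large instances, $\ln n\le(1+O(\eta))\beta$. So (14) exceeds $(1-\varepsilon)\ln n$ when $\eta$ is small.

*Part (b).* Number the elements $1,\dots,n_0$, and use $\kappa=3jr_0$ for the patches of element $j$. The positions of such a patch lie on the boundary of a square with centre $c$ and half-side $\kappa$. Add $24j$ filler points along this boundary, at spacing $r_0$.

Different indices have different centres. Choose a positive rational $r_0$ of polynomial bit length such that $3n_0r_0\le\delta/(2B)$ and squares with different centres are more than $r_0$ apart. The boundaries of concentric squares are at least $3r_0$ apart. The components of the proximity graph of radius $r_0$ are therefore exactly the patches.

Now $n\le n_0^2(m/\eta)^{O(1)}$, so $\ln n\le(2+O(\eta))\beta$. Hence (14) exceeds $(\frac12-\varepsilon)\ln n$ when $\eta$ is small. ∎

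**Proof of Corollary 1.** Replace each point $(x,y,z)$ above by the match $(x,y)\mapsto(z,y)$. On the square of each patch, choose three positions on one side and three non-collinear positions off the line of that side. No conic contains all six. At each of them, add the two matches $(x,y)\mapsto(z_0,y\pm1)$ to the patch.

If $\theta\in Q$, the affine map $(x,y)\mapsto(\theta(x,y),y)$ accepts the enlarged patch. It is invertible because $\theta_1>0$ on $Q$.

Conversely, suppose a homography with matrix $(H_{ij})$ accepts the patch. Its second output equals $y$ at the six positions. The polynomial

$$H_{21}x+H_{22}y+H_{23}-y\,(H_{31}x+H_{32}y+H_{33})$$

vanishes there, so it vanishes identically, and $H_{31}=H_{32}=0$. The homography is thus affine, and its first output is a plane accepting the original patch.

The minimum energy is therefore unchanged. Each patch has gained only twelve points, so both estimates of $\ln n$ still hold. ∎

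## References

1. N. Alon. A non-linear lower bound for planar epsilon-nets. *Discrete & Computational Geometry*, 47(2):235–244, 2012.
2. L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *Journal of Computer and System Sciences*, 45(2):204–232, 1992.
3. S. Bhore, T. M. Chan, and P. Manurangsi. Approximation algorithms for geometric maximum coverage. arXiv:2607.29160, 2026.
4. S. Birchfield and C. Tomasi. Multiway cut for stereo and motion with slanted surfaces. In *ICCV*, 1999.
5. Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE TPAMI*, 23(11):1222–1239, 2001.
6. H. Brönnimann and M. T. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete & Computational Geometry*, 14:463–479, 1995.
7. M. Charikar and S. Guha. Improved combinatorial algorithms for facility location problems. *SIAM Journal on Computing*, 34(4):803–824, 2005.
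8. C. Chekuri and A. Ene. Submodular cost allocation problem and applications. In *ICALP*, 2011.
9. V. Cohen-Addad, Karthik C. S., and E. Lee. On approximability of clustering problems without candidate centers. In *SODA*, 2021.
10. D. Conlon, J. Fox, and Y. Zhao. A relative Szemerédi theorem. *Geometric and Functional Analysis*, 25:733–762, 2015.
11. A. Delong, A. Osokin, H. N. Isack, and Y. Boykov. Fast approximate energy minimization with label costs. *IJCV*, 96(1):1–27, 2012.
12. I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014. arXiv:1305.1979.
13. A. Dumitrescu and M. Jiang. On the approximability of covering points by lines and related problems. *Computational Geometry*, 48(9):703–717, 2015.
14. U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.
15. A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19(2):175–220, 1999.
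16. B. Green and T. Tao. The primes contain arbitrarily long arithmetic progressions. *Annals of Mathematics*, 167(2):481–547, 2008.
17. A. Gupta, E. Lee, and J. Li. A local search-based approach for set covering. In *SOSA*, 2023. arXiv:2211.04444.
18. H. N. Isack and Y. Boykov. Energy-based geometric multi-model fitting. *IJCV*, 97(2):123–147, 2012.
19. V. Jarník. Über die Gitterpunkte auf konvexen Kurven. *Mathematische Zeitschrift*, 24:500–518, 1926.
20. P. Kohli, L. Ladický, and P. H. S. Torr. Robust higher order potentials for enforcing label consistency. *IJCV*, 82(3):302–324, 2009.
21. V. S. A. Kumar, S. Arya, and H. Ramesh. Hardness of set cover with intersection 1. In *ICALP*, 2000.
22. L. Magri and A. Fusiello. Multiple model fitting as a set coverage problem. In *CVPR*, 2016.
23. D. Moshkovitz. The projection games conjecture and the NP-hardness of ln n-approximating set-cover. *Theory of Computing*, 11:221–235, 2015.
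24. D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 57(5), 2010.
25. M. Naor, L. J. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. In *FOCS*, 1995.
26. G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294, 1978.
27. R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.
28. *Ruling out constant-factor approximations for hitting lines and point guarding.* Preprint, arXiv:2612.45013.
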